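\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\wto}{\rightharpoonup}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}
\title{Existence Theorems on Quasimonotone Quasi-variational Inequalities over Banach Spaces without Norm Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the quasi-variational inequalities considered by Sultana and Valecha are solvable in an arbitrary Banach space when their norm compactness assumptions are replaced by weak compactness. The constraint map is assumed to be Mosco continuous, and its values may have empty interior. The operator need only be quasimonotone and locally upper sign-continuous on an open set containing the constraints. The result is derived from a theorem on finite systems of quasi-variational inequalities, which also covers operators that are pseudomonotone in the sense of Brezis. Unbounded constraint maps are treated under a coercivity condition. We further show that, among normed spaces, the existence theorem holds exactly for the barrelled ones. As an application, we obtain a dynamic competitive equilibrium for a time-dependent pure exchange economy with non-compact budget sets.
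\end{abstract}

\section{Introduction}

The existence theory of variational inequalities (VI) in Banach spaces goes back to the work of Hartman and Stampacchia \cite{HS}. One of its basic features is that a monotonicity property of the operator allows one to work with weakly compact sets. Aussel and Hadjisavvas \cite{AH} showed that quasimonotonicity is enough for this purpose, together with a continuity condition along segments called upper sign-continuity. In a quasi-variational inequality (QVI) the constraint set moves with the unknown. Given a subset $C$ of a real Banach space $X$ and maps $T:C\to 2^{X^*}$ and $K:C\to 2^C$, one looks for $\tilde x\in K(\tilde x)$ and $\tilde x^*\in T(\tilde x)$ with
\begin{equation}\label{qvi0}
\langle \tilde x^*,z-\tilde x\rangle\ge 0\quad\text{for all } z\in K(\tilde x).
\end{equation}
Models of economic equilibrium lead to the following special form \cite{ADMS,SV}. Let $D$ be a subset of a Banach space $Y$, and let $K:D\to 2^X$, $F:X\to 2^{X^*}$ and $f:X\to Y^*$. The problem QVI$(F,f,K)$ asks for $\tilde d\in D$, $\tilde x\in K(\tilde d)$ and $\tilde x^*\in F(\tilde x)$ with
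\begin{equation}\label{qvi}
\langle f(\tilde x),d-\tilde d\rangle+\langle \tilde x^*,z-\tilde x\rangle\ge 0\quad\text{for all }(d,z)\in D\times K(\tilde d).
\end{equation}

Sultana and Valecha \cite[Theorem 3.1]{SV} studied \eqref{qvi} with $Y=X$, a continuous affine $f$, and an upper semi-continuous pseudomonotone $F$ with compact values. (The values must also be assumed convex; see Example \ref{exconvex}.) Their proof uses a theorem of Tan \cite{Tan} and requires $D$ and $K(D)$ to be compact in norm. This excludes balls of infinite dimensional spaces, non-trivial order intervals of $L^2$, and the budget sets of the economy which motivates the problem (Remark \ref{remeco}).

For quasimonotone operators, existence theorems in $\mathbb R^n$ were obtained by Aussel and Cotrina \cite{AC} for \eqref{qvi0}, and in \cite{ADMS,SV2} for \eqref{qvi}. They use constraint sets with non-empty interior and an additional closedness property of the operator, such as dual lower semi-continuity. As observed in \cite[Remark 3.3]{SV2}, the combination of compactness and interiority confines this approach to finite dimensions. Cotrina, Hantoute and Svensson \cite[Theorem 4.1]{CHS} avoid interiority in $\mathbb R^n$, for properly quasimonotone operators, by assuming that an auxiliary map is lower semi-continuous. In infinite dimensions, the closest results known to us are those of Aussel, Cao Van and Salas \cite{ACS} and of Kanzow and Steck \cite[Theorem 4.4]{KS}. The former treat products of quasimonotone operators under net-lower-sign continuity, an extra hypothesis which couples the operator with the constraint map. The latter solve \eqref{qvi0} for a Mosco continuous constraint map on a weakly compact convex set, when the operator is single-valued, bounded and pseudomonotone in the sense of Brezis. Even a Lipschitz quasimonotone operator can fail this last condition (Remark \ref{remsphere}).

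In this article we remove norm compactness from the theorem of \cite{SV}. Keep its assumptions that $D$ is convex and compact, that $f$ is continuous and affine, and that $K$ is lower semi-continuous with non-empty convex values. Theorem \ref{main} shows that \eqref{qvi} is solvable provided that
\begin{itemize}
\item $K(D)$ is relatively weakly compact and the graph of $K$ is weakly closed;
\item $F$ is quasimonotone and locally upper sign-continuous on an open set containing $K(D)$.
\end{itemize}
No interiority, dual lower semi-continuity or net-lower-sign continuity is required, and $X$ need not be reflexive or separable. If $F$ is upper semi-continuous with convex compact values, the open set is not needed either. The theorem also admits weakly compact $D$, non-affine $f$ and products of operators. We deduce it from Theorem \ref{system} on systems of QVIs, which applies to \eqref{qvi0} and contains the theorem of Kanzow and Steck. Theorem \ref{unbounded} deals with unbounded constraint maps. The main step of the proof is an application of the uniform boundedness principle, and Theorem \ref{barrel} shows that the result fails in every normed space where that principle fails. The last section treats a time-dependent pure exchange economy.

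\section{Preliminaries and notations}

All spaces are real. We write $\to$ for norm convergence, $\wto$ for weak convergence, and $\bar B(0,r)$ for the closed ball of radius $r$. For $A\subseteq X^*$ we put $\sigma_A(v)=\sup_{a\in A}\langle a,v\rangle$. The weakly compact sets called $C$, $D$ and $E$ below carry the weak topology. Unless stated otherwise, all other sets and all target spaces carry the norm topology. Thus $K:D\to 2^X$ is lower semi-continuous (l.s.c.) if $\{d:K(d)\cap U\neq\emptyset\}$ is weakly open in $D$ for every norm open $U$. Upper semi-continuity (u.s.c.) is understood with the same convention. An l.s.c. map on $D$ with weakly sequentially closed graph is what is called weakly Mosco continuous in \cite{KS}.

Let $F:X\to 2^{X^*}$ and $M\subseteq X$. We denote by $S(F,M)$ the set of $x\in M$ for which some $x^*\in F(x)$ satisfies $\langle x^*,z-x\rangle\ge0$ for all $z\in M$. The map $F$ is called
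\begin{itemize}
\item \emph{quasimonotone} on $M$ if, for $x,y\in M$, $x^*\in F(x)$ and $y^*\in F(y)$,
\[
\langle y^*,x-y\rangle>0\ \Longrightarrow\ \langle x^*,x-y\rangle\ge0;
\]
\item \emph{upper sign-continuous} \cite{Had} on a convex set $M$ if $\sigma_{F(x)}(y-x)\ge0$ whenever $x,y\in M$ and $\langle z^*,y-x\rangle\ge0$ for all $t\in(0,1)$ and $z^*\in F(x+t(y-x))$;
\item \emph{locally upper sign-continuous} on an open set $M$ if each point of $M$ has a convex open neighbourhood on which there is an upper sign-continuous map $\Phi$ with non-empty convex weak$^*$ compact values $\Phi(y)\subseteq F(y)$;
\item \emph{Brezis pseudomonotone} on $M$ if the conditions $x^k\wto x$ in $M$, $x_k^*\in F(x^k)$ and $\limsup_k\langle x_k^*,x^k-x\rangle\le0$ imply
\[
\limsup_k\langle x_k^*,y-x^k\rangle\le\sigma_{F(x)}(y-x)\quad\text{for all }y\in M.
\]
\end{itemize}
The pseudomonotone maps of \cite{SV} are quasimonotone. The usual definition of local upper sign-continuity also demands $0\notin\Phi(y)$, which we do not need.

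We collect the classical facts that will be used.

\begin{proposition}\label{tools}
Let $X$ be a normed space.
\begin{enumerate}
\item[(a)] \emph{\cite[Section 2.8]{Meg}} Let $M\subseteq X$ be relatively weakly compact. Every sequence in $M$ has a weakly convergent subsequence, and every point of the weak closure of $M$ is the weak limit of a sequence in $M$. If $X$ is complete, then $\overline{\conv}\,M$ is weakly compact.
\item[(b)] \emph{\cite{Michael}} Let $X$ be complete, let $C$ be a compact Hausdorff space, and let $K:C\to2^X$ be l.s.c. with non-empty closed convex values. For any $x\in C$ and $w\in K(x)$, the map $K$ has a continuous selection $s$ with $s(x)=w$.
\item[(c)] \emph{(Minimax theorem \cite{Sion})} Let $A\subseteq X^*$ be non-empty, convex and weak$^*$ compact, let $M\subseteq X$ be convex, and let $u\in M$. If no $a\in A$ is non-negative on $M-u$, then $\sigma_A(v)<0$ for some $v\in M-u$.
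\item[(d)] \emph{\cite[Lemma 2.3]{CHS}} Let $K$ be an l.s.c. map from a topological space to $X$ whose values are convex and meet the open ball of radius $r$ about $0$. Then $K(\cdot)\cap\bar B(0,r)$ is l.s.c.
\end{enumerate}
\end{proposition}

The next lemma is a variant of the fixed point theorem of Gale and Mas-Colell \cite{GM}. We include a proof because open subsets of a weakly compact set need not be paracompact, so the local selections cannot simply be glued together.

\begin{lemma}\label{fixed}
Let $I$ be finite, let $C_i$ $(i\in I)$ be non-empty compact convex subsets of Hausdorff locally convex spaces, and put $C=\prod_{i}C_i$. Let $Q_i:C\to2^{C_i}$ have convex, possibly empty, values. Denote by $J(x)$ the set of indices $i$ such that $Q_i$ has a continuous selection on some neighbourhood of $x$. Then there is $\tilde x\in C$ with $\tilde x_i\in Q_i(\tilde x)$ for every $i\in J(\tilde x)$.
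\end{lemma}

\begin{proof}
For each $z\in C$ choose an open neighbourhood $W_z$, continuous selections $s_{z,i}$ of $Q_i$ on $W_z$ for $i\in J(z)$, and a continuous $\lambda_z:C\to[0,1]$ with support in $W_z$ and $\lambda_z(z)=1$. We have $J(z)\subseteq J(x)$ for $x\in W_z$, so the sets $\{x:|J(x)|\le k\}$ are closed. For a finite set $Z\subseteq C$ define a continuous map $h^Z$ on $C$ by
\[
h_i^Z(x)=\sum_{z\in Z:\ i\in J(z)}\lambda_z(x)\,\big(s_{z,i}(x)-x_i\big),\qquad i\in I.
\]
The map $x\mapsto x+h^Z(x)/(1+|Z|)$ sends $C$ into $C$. By the Schauder--Tychonoff theorem, the compact set $N(Z)=\{x:h^Z(x)=0\}$ is non-empty.

Suppose that the lemma is false. Let $x\in N(Z)$ and $z\in Z$ satisfy $\lambda_z(x)>0$. For $i\in J(z)$, the equation $h^Z_i(x)=0$ expresses $x_i$ as a convex combination of points of $Q_i(x)$, so $x_i\in Q_i(x)$. Hence $J(z)\ne J(x)$, and we obtain
\begin{equation}\label{jump}
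x\in N(Z),\ z\in Z,\ \lambda_z(x)>0\ \Longrightarrow\ |J(x)|>|J(z)|.
\end{equation}

We construct finite sets $Z_k$ with $|J|\ge k$ on $N(Z_k)$, starting from $Z_0=\emptyset$. Given $Z_k$, the set $N'=\{x\in N(Z_k):|J(x)|=k\}$ is compact. Choose a finite $Z'\subseteq N'$ such that the sets $\{\lambda_z>0\}$, $z\in Z'$, cover $N'$, and put $Z_{k+1}=Z_k\cup Z'$. Let $x\in N(Z_{k+1})$. If $\lambda_z(x)>0$ for some $z\in Z'$, then $|J(x)|>k$ by \eqref{jump}. Otherwise $x\in N(Z_k)\setminus N'$, and again $|J(x)|>k$. For $k=|I|+1$ this forces $N(Z_k)=\emptyset$, a contradiction.
\end{proof}

\section{Existence Theorems on Quasi-variational Inequality Problems}

\subsection{Case of Bounded Constraint Maps}

A product of quasimonotone maps need not be quasimonotone. We therefore follow \cite{ACS} and place the assumptions on the components of a system. Let $I$ be finite, let $C_i$ be a non-empty convex weakly compact subset of a Banach space $X_i$ for $i\in I$, and put $C=\prod_iC_i$. Given $K_i:C\to2^{C_i}$, set
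\[
E=\{x\in C: x_i\in K_i(x)\text{ for all }i\in I\}.
\]
For $T_i:E\to2^{X_i^*}$, let $S_i$ be the set of $x\in E$ such that
\begin{equation}\label{sys}
\exists\,x^*\in T_i(x)\ \text{ with }\ \langle x^*,z-x_i\rangle\ge0\quad\text{for all }z\in K_i(x).
\end{equation}
We consider three alternative conditions on $T_i$.
\begin{itemize}
\item[(H1)] There are an open set $\Omega_i\supseteq K_i(E)$ and a map $G_i:E\times\Omega_i\to2^{X_i^*}$ with $T_i(x)=G_i(x,x_i)$. Each $G_i(x,\cdot)$ is quasimonotone and locally upper sign-continuous on $\Omega_i$, and each $G_i(\cdot,y)$ is l.s.c.
\item[(H2)] There is a u.s.c. map $G_i:E\times K_i(E)\to2^{X_i^*}$ with non-empty convex compact values such that $T_i(x)=G_i(x,x_i)$ and each $G_i(x,\cdot)$ is quasimonotone on $K_i(x)$.
\item[(H3)] $T_i$ has non-empty convex weak$^*$ compact values and $T_i(E)$ is bounded. Whenever $x^k\wto x$ in $E$, $x_k^*\in T_i(x^k)$ and $\limsup_k\langle x_k^*,x_i^k-x_i\rangle\le0$, we have
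\[
\limsup_k\langle x_k^*,y-x_i^k\rangle\le\sigma_{T_i(x)}(y-x_i)\quad\text{for all }y\in K_i(x).
\]
\end{itemize}

The following lemma is the main step. It says that a point outside $S_i$ admits a feasible improvement which survives weak perturbations of the point and norm perturbations of the improvement. Under (H1), the argument is inspired by the local boundedness of monotone operators \cite{Rock}; related automatic continuity results for pseudomonotone operators appear in \cite{Had}. Under (H2), the proof of (P1) is the argument on local Minty solutions from \cite{AH}.

\begin{lemma}\label{key}
Let $E$ be weakly closed, let $K_i$ have convex values, and let $T_i$ satisfy one of (H1)--(H3). Then there is a convex valued map $P_i:E\to2^{X_i}$ with the following properties.
\begin{itemize}
\item[(P1)] If $x\in E$ and $x_i\in P_i(x)$, then $x\in S_i$.
\item[(P2)] For each $x\in E\setminus S_i$ there is $w\in K_i(x)$ for which no sequences satisfy
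\begin{equation}\label{bad}
x^k\wto x\text{ in }E,\qquad w^k\to w,\qquad w^k\in K_i(x^k)\setminus P_i(x^k)\ \text{ for all }k.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Under (H1) or (H3) we define
\[
P_i(x)=\{y\in X_i:\langle x^*,y-x_i\rangle<0\text{ for all }x^*\in T_i(x)\setminus\{0\}\}.
\]
This set is convex. If it contains $x_i$, then the non-empty set $T_i(x)$ equals $\{0\}$, and so $x\in S_i$. Thus (P1) holds. Under (H2) we define
\[
P_i(x)=\conv\{y\in K_i(x):\langle y^*,x_i-y\rangle>0\text{ for some }y^*\in G_i(x,y)\},
\]
and (P1) will be checked below.

Fix $x\in E\setminus S_i$ and write $u=x_i$. Under (H1), let $\Phi$ be a submap of $G_i(x,\cdot)$ near $u$ as in the definition of local upper sign-continuity, and put $A=\Phi(u)$. Under (H2) or (H3), put $A=T_i(x)$. In each case $A\subseteq T_i(x)$, so Proposition \ref{tools}(c) gives $v_0$ with
\[
u+v_0\in K_i(x),\qquad\sigma_A(v_0)<0.
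\]
We shall take $w=u+tv_0$ for a suitable $t\in(0,1)$. Such a point lies in $K_i(x)$ by convexity.

\medskip\noindent\emph{Case (H1).}
Let $R$ be the set of $y\in X_i$ with the following property: for every sequence $x^k\wto x$ in $E$ and all sufficiently large $k$,
\[
\langle x^*,y-x_i^k\rangle\le0\quad\text{for all }x^*\in T_i(x^k).
\]
The set $R$ is convex. We first show that
\begin{equation}\label{ray}
\sigma_A(v)<0\ \Longrightarrow\ u+\tau v\in R\ \text{ for all sufficiently small }\tau>0.
\end{equation}
By upper sign-continuity of $\Phi$, there are arbitrarily small $\tau>0$ such that, for $y=u+\tau v$, some $y^*\in G_i(x,y)$ satisfies $\langle y^*,v\rangle<0$. Let $x^k\wto x$ in $E$. Since $G_i(\cdot,y)$ is l.s.c., there are $y_k^*\in G_i(x^k,y)$ with $y_k^*\to y^*$. Then
\[
\langle y_k^*,x_i^k-y\rangle\to\langle y^*,u-y\rangle>0.
\]
Quasimonotonicity of $G_i(x^k,\cdot)$ now shows that $y\in R$. Since these values of $\tau$ accumulate at $0$ and $R$ is convex, \eqref{ray} follows.

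Fix $t\in(0,1)$ such that $u+\tau v_0\in R$ for all $\tau\in(0,2t]$, and put $w=u+tv_0$. We claim that
\begin{equation}\label{core}
\text{for every }h\in X_i\text{ there is }\eta_h>0\text{ with }w+\eta_hh\in R.
\end{equation}
Indeed, $\sigma_A$ is finite and sublinear, so $\sigma_A(v_0+\varepsilon h)<0$ for some $\varepsilon>0$. By \eqref{ray}, there is $\tau\in(0,2t)$ with $u+\tau(v_0+\varepsilon h)\in R$. The midpoint of this point and $u+(2t-\tau)v_0\in R$ is $w+\frac12\tau\varepsilon h$, which proves \eqref{core}.

Suppose that \eqref{bad} holds. For each $k$, some non-zero element of $T_i(x^k)$ is non-negative at $w^k-x_i^k$. Multiplying it by a positive number, we obtain $\xi_k$ with
\[
\langle\xi_k,w^k-x_i^k\rangle\ge0,\qquad\|\xi_k\|=\big(\|w^k-w\|+1/k\big)^{-1}\to\infty.
\]
Let $h\in X_i$. By \eqref{core}, we have $\langle\xi_k,w+\eta_hh-x_i^k\rangle\le0$ for large $k$. Subtracting the two inequalities gives, for large $k$,
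\[
\eta_h\langle\xi_k,h\rangle\le\langle\xi_k,w^k-w\rangle\le1.
\]
Applying this to $h$ and $-h$, we see that $(\xi_k)$ is pointwise bounded on $X_i$. Since $\|\xi_k\|\to\infty$, this contradicts the uniform boundedness principle.

\medskip\noindent\emph{Case (H2).}
The open set $\{\xi:\langle\xi,v_0\rangle<0\}$ contains $G_i(x,u)$. By upper semi-continuity, for all small $t>0$ the point $w=u+tv_0$ satisfies
\begin{equation}\label{strict}
\langle w^*,u-w\rangle>0\quad\text{for all }w^*\in G_i(x,w).
\end{equation}
Suppose that $u\in P_i(x)$. Then $u$ is a convex combination of finitely many $y_j\in K_i(x)$ with $\langle y_j^*,u-y_j\rangle>0$ for some $y_j^*\in G_i(x,y_j)$. For small $t$ we also have $\langle y_j^*,w-y_j\rangle>0$ for all $j$. Quasimonotonicity gives $\langle w^*,w-y_j\rangle\ge0$ for all $j$ and all $w^*\in G_i(x,w)$. Hence $\langle w^*,w-u\rangle\ge0$, contrary to \eqref{strict}. As $x\in E\setminus S_i$ was arbitrary, this proves (P1).

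Now fix $w$ satisfying \eqref{strict}, suppose that \eqref{bad} holds, and pick $w_k^*\in G_i(x^k,w^k)$. Since $G_i$ is u.s.c. with compact values, a subsequence of $(w_k^*)$ converges in norm to some $w^*\in G_i(x,w)$. Along this subsequence,
\[
\langle w_k^*,x_i^k-w^k\rangle\to\langle w^*,u-w\rangle>0.
\]
Thus $w^k\in P_i(x^k)$ for some $k$, a contradiction.

\medskip\noindent\emph{Case (H3).}
The set
\[
\Sigma=\big\{\big(z,\langle z^*,u-z_i\rangle,\langle z^*,u+v_0-z_i\rangle\big):z\in E,\ z^*\in T_i(z)\big\}
\]
is relatively weakly compact in $\prod_jX_j\times\mathbb R^2$. Let $\Lambda$ be the compact set of pairs $(a,b)$ such that $(x,a,b)$ lies in the weak closure of $\Sigma$.

Let $(a,b)\in\Lambda$ with $a\ge0$. By Proposition \ref{tools}(a), the point $(x,a,b)$ is the weak limit of a sequence in $\Sigma$. Condition (H3) applies to this sequence, and the choices $y=u$ and $y=u+v_0$ give $a\le0$ and $b\le\sigma_A(v_0)<0$. Therefore $a\le0$ on $\Lambda$, and $a<0$ on the compact set $\Lambda\cap\{b\ge0\}$. We can thus fix $t\in(0,1)$ so small that $(1-t)a+tb<0$ on $\Lambda$. Put $w=u+tv_0$.

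If \eqref{bad} holds, there are $x_k^*\in T_i(x^k)$ with $\langle x_k^*,w^k-x_i^k\rangle\ge0$. Along a subsequence,
\[
\big(\langle x_k^*,u-x_i^k\rangle,\ \langle x_k^*,u+v_0-x_i^k\rangle\big)\to(a,b)\in\Lambda.
\]
Since $(x_k^*)$ is bounded and $w^k\to w$, we get $(1-t)a+tb\ge0$, a contradiction.
\end{proof}

We can now solve the system. The device of modifying the constraint map only on its fixed point set is taken from Cubiotti \cite{Cub}; see also \cite{CHS}.

\begin{theorem}\label{system}
Let $C_i$ $(i\in I)$ be finitely many non-empty convex weakly compact subsets of Banach spaces. Assume that:
\begin{enumerate}
\item[(i)] each $K_i:C\to2^{C_i}$ is l.s.c. with non-empty closed convex values, and $E$ is weakly closed;
\item[(ii)] each $T_i$ satisfies one of (H1)--(H3), which may depend on $i$.
\end{enumerate}
Then some $\tilde x\in E$ satisfies \eqref{sys} for every $i\in I$.
\end{theorem}

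\begin{proof}
Take $P_i$ from Lemma \ref{key} and define the convex valued maps
\[
Q_i(x)=\begin{cases}K_i(x)\cap P_i(x),&x\in E,\\ K_i(x),&x\in C\setminus E.\end{cases}
\]
We apply Lemma \ref{fixed} with the weak topologies. If $x\notin E$, then $J(x)=I$, because $C\setminus E$ is open and each $K_i$ has a continuous selection.

Next let $x\in E\setminus S_i$, and let $w$ be given by (P2). By Proposition \ref{tools}(b), $K_i$ has a weak-to-norm continuous selection $s$ with $s(x)=w$. If $x$ belonged to the weak closure of $\{z\in E:s(z)\notin P_i(z)\}$, Proposition \ref{tools}(a) would give a sequence $x^k\wto x$ in this set, and $w^k=s(x^k)$ would satisfy \eqref{bad}. Hence $s$ is a selection of $Q_i$ near $x$, and $i\in J(x)$.

Let $\tilde x$ be the point provided by Lemma \ref{fixed}. If $\tilde x\notin E$, then $\tilde x_i\in K_i(\tilde x)$ for all $i$, which contradicts the definition of $E$. So $\tilde x\in E$. If $\tilde x\notin S_i$ for some $i$, then $i\in J(\tilde x)$ and $\tilde x_i\in P_i(\tilde x)$, which contradicts (P1).
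\end{proof}

\begin{remark}
For $|I|=1$, Theorem \ref{system} is an existence theorem for \eqref{qvi0}. Under (H3) it contains \cite[Theorem 4.4]{KS}. Under (H1) it shows that the hypotheses of Aussel and Hadjisavvas on the operator, imposed on an open set containing $C$, remain sufficient when the constraint set moves. Note that (H1) involves no joint continuity of $G_i$ in its two variables.
\end{remark}

We return to QVI$(F,f,K)$ and allow a product structure
\[
X=\prod_{i=1}^nX_i,\qquad K(d)=\prod_{i=1}^nK_i(d),\qquad F(x)=\prod_{i=1}^nF_i(x_i),
\]
where the $X_i$ are Banach spaces. The setting of \cite{SV} is $n=1$ and $Y=X$. We call $F_i$ \emph{admissible} on $M\subseteq X_i$ if one of the following holds.
\begin{itemize}
\item[(F1)] $F_i$ is quasimonotone and locally upper sign-continuous on an open set containing $M$.
\item[(F2)] The restriction of $F_i$ to $M$ is quasimonotone and u.s.c., with non-empty convex compact values.
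\item[(F3)] $F_i$ is Brezis pseudomonotone on $M$, has non-empty convex weak$^*$ compact values there, and is bounded on bounded subsets of $M$.
\end{itemize}

\begin{theorem}\label{main}
Let $D$ be a non-empty convex weakly compact subset of a Banach space $Y$. Assume that:
\begin{enumerate}
\item[(i)] each $K_i:D\to2^{X_i}$ is l.s.c., with non-empty convex values and weakly sequentially closed graph;
\item[(ii)] each $F_i$ is admissible on $K_i(D)$;
\item[(iii)] whenever $(d^k,x^k)\wto(d,x)$ in the graph of $K$, the sequence $f(x^k)$ converges weak$^*$ to $f(x)$, and $\liminf_k\langle f(x^k),d^k\rangle\ge\langle f(x),d\rangle$.
\end{enumerate}
If $K(D)$ is relatively weakly compact, then QVI$(F,f,K)$ has a solution.
\end{theorem}

\begin{proof}
Put $I=\{0,1,\dots,n\}$, $C_0=D$ and $C_i=\overline{\conv}\,K_i(D)$ for $i\ge1$. These sets are weakly compact by Proposition \ref{tools}(a). At a point $(d,x)\in C$, take the constraint sets $D,K_1(d),\dots,K_n(d)$. Then $E$ is the graph of $K$, which is weakly closed by (i) and Proposition \ref{tools}(a). Thus assumption (i) of Theorem \ref{system} holds.

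For $i\ge1$ put $T_i(d,x)=F_i(x_i)$ and $G_i((d,x),y)=F_i(y)$. Conditions (F1), (F2) and (F3) give (H1), (H2) and (H3), respectively.

Put $T_0(d,x)=\{f(x)\}$. Every sequence in $E$ has a subsequence converging weakly in $E$. Along it the values of $f$ converge weak$^*$, and hence are bounded. So $T_0(E)$ is bounded. If $(d^k,x^k)\wto(d,x)$ in $E$, then (iii) gives
\[
\limsup_k\langle f(x^k),d'-d^k\rangle\le\langle f(x),d'-d\rangle\quad\text{for all }d'\in D.
\]
Hence $T_0$ satisfies (H3). Theorem \ref{system} yields $(\tilde d,\tilde x)\in E$ satisfying the $n+1$ inequalities \eqref{sys}, and their sum is \eqref{qvi}.
\end{proof}

\begin{remark}\label{remf}
Condition (iii) holds if $D$ is norm compact and $f$ is continuous and affine, as in \cite[Theorem 3.1]{SV}. It also holds for weakly compact $D$ if $f$ takes weakly convergent sequences to norm convergent ones with the corresponding limits.

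If $D$ and $K(D)$ are norm compact, the weak and norm topologies agree on them. In that case (i) is the assumption on $K$ made in \cite{SV}, and every continuous $f$ satisfies (iii). Moreover, every u.s.c. map with non-empty convex compact values then satisfies (F3). So Theorem \ref{main} contains \cite[Theorem 3.2]{SV}, as well as \cite[Theorem 3.1]{SV} for convex valued $F$.
\end{remark}

\begin{remark}\label{remsphere}
Let $(e_k)_{k\ge0}$ be the standard basis of $\ell^2$, and put $F(x)=\max\{1-\|x\|,0\}\,e_0$. This map is Lipschitz. It is quasimonotone, being a non-negative multiple of a constant vector, so it satisfies (F1) and (F2). The sequence $e_k\wto0$ and the point $y=-e_0$ show that it is not Brezis pseudomonotone. Moreover, $S(F,\bar B(0,1))$ is the unit sphere, which is neither convex nor weakly closed. Thus the solution map $d\mapsto S(F,K(d))$ used in \cite{SV} lacks the properties needed there, and the passage to weak limits used in \cite{KS} is not available.
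\end{remark}

\subsection{Case of Unbounded Constraint Maps}

We now combine Theorem \ref{main} with the truncation argument of \cite{AH,SV}. The coercivity condition of \cite{SV} is needed on a single sphere only. For radii $r_i>0$, write $K_i^r(d)=K_i(d)\cap\bar B(0,r_i)$ and $K^r=\prod_iK_i^r$.

\begin{theorem}\label{unbounded}
Let $D$ be a non-empty convex weakly compact subset of a Banach space $Y$. Assume that there are $r_1,\dots,r_n>0$ such that:
\begin{enumerate}
\item[(i)] each $K_i$ is l.s.c. with convex values, and $K_i^r$ has non-empty values and weakly sequentially closed graph;
\item[(ii)] each $F_i$ is admissible on $K_i^r(D)$;
\item[(iii)] $f$ satisfies condition (iii) of Theorem \ref{main} on the graph of $K^r$;
\item[(iv)] for each $i$, each $d\in D$ and each $u\in K_i(d)$ with $\|u\|=r_i$, there is $y\in K_i(d)$ with $\|y\|<r_i$ and $\langle u^*,u-y\rangle\ge0$ for all $u^*\in F_i(u)$.
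\end{enumerate}
If $K^r(D)$ is relatively weakly compact, and in particular if $X$ is reflexive, then QVI$(F,f,K)$ has a solution.
\end{theorem}

\begin{proof}
By (i) and (iv), each $K_i(d)$ meets the open ball of radius $r_i$. So $K_i^r$ is l.s.c. by Proposition \ref{tools}(d). Theorem \ref{main} gives a solution $(\tilde d,\tilde x,\tilde x^*)$ of QVI$(F,f,K^r)$. Varying one variable at a time in \eqref{qvi}, we obtain $\langle f(\tilde x),d-\tilde d\rangle\ge0$ for $d\in D$, and $\langle\tilde x_i^*,z-\tilde x_i\rangle\ge0$ for $z\in K_i^r(\tilde d)$.

Fix $i$. There is $y\in K_i(\tilde d)$ with $\|y\|<r_i$ and $\langle\tilde x_i^*,y-\tilde x_i\rangle\le0$: take $y=\tilde x_i$ if $\|\tilde x_i\|<r_i$, and use (iv) otherwise. Given $z\in K_i(\tilde d)$, the point $(1-t)y+tz$ lies in $K_i^r(\tilde d)$ for small $t>0$. Hence
\[
0\le\langle\tilde x_i^*,(1-t)y+tz-\tilde x_i\rangle\le t\,\langle\tilde x_i^*,z-\tilde x_i\rangle.
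\]
So the $i$-th inequality holds on all of $K_i(\tilde d)$, and \eqref{qvi} follows by addition.
\end{proof}

Theorem \ref{unbounded} contains \cite[Theorem 3.3]{SV}, where $K^r(D)$ is norm compact.

\subsection{Sharpness of the Assumptions}

We first explain why convex values appear in (F2), although they are absent from the statement of \cite[Theorem 3.1]{SV}.

\begin{example}\label{exconvex}
Let $X=Y=\mathbb R$, $D=\{0\}$, $f=0$ and $K(0)=[-1,1]$. Put $F(x)=\{x/|x|\}$ for $x\ne0$ and $F(0)=\{-1,1\}$. The map $F$ is monotone and u.s.c. with compact values, so all assumptions of \cite[Theorem 3.1]{SV} hold. A solution with $\tilde x^*=1$ would need $\tilde x=-1$, and one with $\tilde x^*=-1$ would need $\tilde x=1$. Both are impossible. The step of that proof which fails is the identity $S(\conv F,K(d))=S(F,K(d))$.
\end{example}

Several counterexamples below rest on one observation. Let $Y=\mathbb R$ and $D=[0,1]$, and suppose that
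\begin{equation}\label{obst}
f<0\ \text{ on }S(F,K(0)),\qquad f>0\ \text{ on }S(F,K(d))\text{ for all }d>0.
\end{equation}
Then \eqref{qvi} has no solution. Indeed, a solution satisfies $\tilde x\in S(F,K(\tilde d))$ and $f(\tilde x)(d-\tilde d)\ge0$ for all $d\in[0,1]$. The latter fails for $d=1$ if $\tilde d=0$, and for $d=0$ if $\tilde d>0$.

Recall that a normed space $X$ is \emph{barrelled} if and only if every pointwise bounded subset of $X^*$ is norm bounded. The next theorem identifies the normed spaces in which our main result is true.

\begin{theorem}\label{barrel}
For a normed space $X$ the following are equivalent.
\begin{enumerate}
\item[(a)] $X$ is barrelled.
\item[(b)] Theorem \ref{main}, with $n=1$ and $F$ satisfying (F1), is valid for $X$.
\item[(c)] QVI$(F,f,K)$ is solvable whenever $D=[0,1]$, the function $f:X\to\mathbb R$ is continuous and affine, $F:X\to X^*$ is monotone and continuous on finite dimensional subspaces, and $K(d)$ is the segment $[a(d),e]$ for some $e\in X$ and some continuous $a:[0,1]\to X$.
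\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). The completion $\hat X$ has the same dual as $X$. The graph $E$ of $K$ is weakly compact in $Y\times X$ by Proposition \ref{tools}(a), and hence in $Y\times\hat X$. In particular the values of $K$ are closed in $\hat X$. The proof of Lemma \ref{key} under (H1) can be carried out in $X$, with $v,h\in X$, since it uses completeness only through the uniform boundedness principle. It gives a map $P_1$ with (P1) and (P2). With this map and with $C_1$ the closed convex hull of $K(D)$ in $\hat X$, the proofs of Theorems \ref{system} and \ref{main} apply unchanged.

(b)$\Rightarrow$(c). The data in (c) satisfy the assumptions of Theorem \ref{main}, and (F1) holds on all of $X$.

(c)$\Rightarrow$(a). Suppose that $X$ is not barrelled. From a pointwise bounded, norm unbounded subset of $X^*$, choose functionals of norm at least $k^2$ and divide them by $k$. This gives $\ell_k\in X^*$ with $\ell_k\to0$ pointwise and $\|\ell_k\|\to\infty$. Fix $e\in X$ and $e^*\in X^*$ with $\langle e^*,e\rangle=1$. Replacing $\ell_k$ by $\ell_k-\ell_k(e)e^*$, we may also assume $\ell_k(e)=0$.

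The seminorm $q(x)=\max_k|\ell_k(x)|$ is finite, and it is unbounded on the unit ball of $\ker e^*$. Choose $a_k\in\ker e^*$ with $a_k\to0$ and $q(a_k)=18$. Since $q(a_k+a_{k+1})+q(a_k-a_{k+1})\ge36$, we can change signs successively so that $q(a_k+a_{k+1})\ge18$ for all $k$. For $0\le s\le\frac12$, the two expressions
\[
(1-s)a_k+sa_{k+1}=(1-s)(a_k+a_{k+1})-(1-2s)a_{k+1}
\]
show that the value of $q$ at this point is at least $18\max\{1-2s,s\}\ge6$. By symmetry, $q\ge6$ on the whole segment $[a_k,a_{k+1}]$. Define $a(0)=0$ and $a(1/k)=a_k$, and interpolate affinely. Then $a$ is continuous on $[0,1]$, and $q(a(d))\ge6$ for $d>0$.

Consider the convex function
\[
\varphi(x)=\langle e^*,x\rangle+\sum_{k\ge1}\big(\max\{|\ell_k(x)|-1,0\}\big)^2.
\]
On a bounded subset of a finite dimensional subspace, $\ell_k\to0$ uniformly, so only finitely many terms are non-zero there. Hence $\varphi$ has a G\^ateaux derivative $F:X\to X^*$, which is monotone and continuous on finite dimensional subspaces. For $K(d)=[a(d),e]$, the set $S(F,K(d))$ consists of the minimizers of $\varphi$ on $K(d)$.

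Write $x=(1-\tau)a(d)+\tau e$ with $\tau\in[0,1]$, so that $\tau=\langle e^*,x\rangle$. If $d=0$, then $\varphi(x)=\tau$, and the minimizer has $\tau=0$. If $d>0$ and $\tau\le\frac12$, then $q(x)\ge3$, and so $\varphi(x)\ge4>1=\varphi(e)$. Thus for $d>0$ every minimizer has $\tau>\frac12$. The function $f(x)=\langle e^*,x\rangle-\frac14$ therefore satisfies \eqref{obst}, and (c) fails.
\end{proof}

Viewing the last construction in $\hat X$, we see that the open set in (F1) cannot be replaced by a convex set, or even by a dense subspace. Next, if $X$ is a non-reflexive Banach space, James' theorem \cite[Section 2.9]{Meg} gives a functional with no minimizer on $\bar B(0,1)$. Taking it as a constant map $F$, with $K\equiv\bar B(0,1)$, shows that weak compactness cannot be replaced by boundedness in any such space. The remaining examples concern the topologies in (i) and (iii) of Theorem \ref{main}.

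\begin{example}
Let $X=\ell^2$, $D=[0,1]$ and $f(x)=\langle e_0,x\rangle-\frac14$. Let $c(d)$ run along the quarter circle from $e_k$ to $e_{k+1}$ as $d$ decreases from $1/k$ to $1/(k+1)$. Then $\|c(d)\|=1$ for $d>0$, and $c(d)\wto0$ as $d\to0$.
\begin{itemize}
\item[(a)] Put $K(0)=\{0\}$, $K(d)=[0,e_0+c(d)]$ for $d>0$, and $F\equiv-e_0$. The map $K$ is l.s.c. with norm closed graph. The unique point of $S(F,K(d))$ is $0$ for $d=0$, and $e_0+c(d)$ for $d>0$. So \eqref{obst} holds, and norm closedness of the graph is not enough.
\item[(b)] Put $K(0)=[0,e_0]$, $K(d)=[c(d),e_0]$ for $d>0$, and $F(x)=x$. The map $K$ has weakly closed graph and is l.s.c. for the weak topology of $X$. The unique point of $S(F,K(d))$ is $0$ for $d=0$, and $(e_0+c(d))/2$ for $d>0$. Again \eqref{obst} holds, so weak lower semi-continuity is not enough.
\end{itemize}
\end{example}

\begin{example}
Let $D$ be the closed unit ball of $Y=L^2(0,1)$, let $X=Y\times Y$ and $n=1$, and let $V$ be an injective compact linear operator on $Y$. Define
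\[
K(d)=\{(a,V(a-d)):a\in D\},\qquad F(a,b)=(0,b),
\]
and $f(a,b)(t)=-ta(t)-\frac12(1-t)$. All assumptions of Theorem \ref{main} other than the inequality in (iii) hold, and $S(F,K(d))=\{(d,0)\}$. A solution of \eqref{qvi} would give $f(d,0)=-\lambda d$ with $\lambda\ge0$ and $\lambda(1-\|d\|)=0$. That is,
\[
(\lambda-t)\,d(t)=\tfrac12(1-t)\quad\text{for almost all }t.
\]
For $\lambda<1$ this has no solution in $L^2(0,1)$. For $\lambda\ge1$ it gives $\|d\|\le\frac12$, contrary to $\lambda(1-\|d\|)=0$. So the inequality in (iii) cannot be dropped, even for continuous affine $f$.
\end{example}

\section{Application to Dynamic Competitive Equilibrium Problem}

We illustrate Theorem \ref{unbounded} on the time-dependent pure exchange economy of \cite{DMV,SV}, with $n$ agents and $m$ goods. Let $L=L^2([0,T],\mathbb R^m)$, with inner product $\langle\cdot,\cdot\rangle$ and cone $C_L$ of non-negative functions. Prices lie in
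\[
P=\Big\{p\in C_L:\frac1T\int_0^T\sum_{j=1}^mp^j(t)\,dt=1\Big\}.
\]
Agent $i$ has a closed convex consumption set $Z_i\subseteq C_L$ containing $0$, a utility function $\mathcal U_i:Z_i\to\mathbb R$, and an endowment $e_i\in C_L$ whose components are positive almost everywhere. In \cite{SV} one has $Z_i=C_L$. The budget set is
\[
M_i(p)=\{x\in Z_i:\langle p,x-e_i\rangle\le0\}.
\]

\begin{definition}
A pair $(\bar p,\bar x)$ with $\bar p\in P$ and $\bar x_i\in M_i(\bar p)$ for all $i$ is a \emph{dynamic competitive equilibrium} if each $\bar x_i$ maximizes $\mathcal U_i$ on $M_i(\bar p)$ and
\begin{equation}\label{clear}
\int_0^T\sum_{i=1}^n\big(\bar x_i^j(t)-e_i^j(t)\big)\,dt\le0,\qquad j=1,\dots,m.
\end{equation}
\end{definition}

We assume that each agent satisfies one of the following conditions.
\begin{itemize}
\item[(U1)] There is a continuous $g_i:Z_i\to L$ with $\mathcal U_i(y)\le\mathcal U_i(x)+\langle g_i(x),y-x\rangle$ for all $x,y\in Z_i$.
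\item[(U2)] $\mathcal U_i$ extends to a G\^ateaux differentiable function, with gradient $g_i$, on an open convex set $\Omega_i\supseteq Z_i$. The extension is pseudoconcave, that is, $\langle g_i(x),y-x\rangle\le0$ implies $\mathcal U_i(y)\le\mathcal U_i(x)$ for $x,y\in\Omega_i$.
\end{itemize}
The concave integral utilities of \cite[Assumption (A1)]{SV} satisfy (U1). In (U2) no continuity of $g_i$ is required.

\begin{theorem}\label{economy}
Suppose that each agent satisfies (U1) or (U2), and that there are $r_i>0$ with
\begin{equation}\label{sat}
\langle g_i(x),x\rangle\le0\quad\text{for all }x\in Z_i\text{ with }\|x\|=r_i.
\end{equation}
Let $D\subseteq P$ be any norm compact convex set containing the constant functions in $P$. Then there is a dynamic competitive equilibrium $(\bar p,\bar x)$ with $\bar p\in D$.
\end{theorem}

\begin{proof}
We apply Theorem \ref{unbounded} in the reflexive spaces $Y=X_i=L$, with $K_i=M_i$, $F_i=-g_i$ and $f(x)=\sum_i(e_i-x_i)$. Condition (iii) holds by Remark \ref{remf}. Since $0\in M_i(p)$, the truncated values are non-empty, and (iv) follows from \eqref{sat} with $y=0$.

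Weakly convergent sequences in $D$ converge in norm. Hence the graph of $M_i$, and that of its truncation, are weakly sequentially closed. Let $p^k\to p$ in $D$ and $y\in M_i(p)$. Since $\langle\cdot,e_i\rangle>0$ on $P$, the numbers
\[
\theta_k=\frac{\langle p^k,e_i\rangle}{\max\{\langle p^k,e_i\rangle,\langle p^k,y\rangle\}}\in(0,1]
\]
are well defined and tend to $1$. Moreover $\theta_ky\in M_i(p^k)$. So $M_i$ is l.s.c., and (i) holds.

Under (U1), the map $F_i$ is monotone and continuous on $Z_i$, so (F2) holds. Under (U2), take $x,y\in\Omega_i$ and consider the differentiable function $\psi(s)=\mathcal U_i(x+s(y-x))$ on $[0,1]$. If quasimonotonicity of $F_i$ failed at $x,y$, we would have $\psi'(0)<0<\psi'(1)$. Then $\psi$ would have a minimizer $s_0\in(0,1)$ with $\psi'(s_0)=0$ and $\psi(s_0)<\psi(0)$, contrary to pseudoconcavity. Further, if $\psi'\le0$ on $(0,1)$, then $\psi$ is non-increasing and $\psi'(0)\le0$. So $F_i$ is upper sign-continuous, and (F1) holds.

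Let $(\bar p,\bar x)$ be the resulting solution of \eqref{qvi}. Then $\langle g_i(\bar x_i),y-\bar x_i\rangle\le0$ for all $y\in M_i(\bar p)$, so $\bar x_i$ maximizes $\mathcal U_i$ on $M_i(\bar p)$ under either condition. By the inequality in the price variable and the budget constraints,
\[
\langle f(\bar x),p\rangle\ge\langle f(\bar x),\bar p\rangle\ge0\quad\text{for all }p\in D.
\]
Taking for $p$ the constant function equal to the $j$-th unit vector gives \eqref{clear}.
\end{proof}

\begin{remark}\label{remeco}
The result \cite[Theorem 4.1]{SV} assumes that the union of certain truncated budget sets is norm compact. Each of these sets contains the order interval $\{x:0\le x\le e_i\}$. If $\rho_k$ are the Rademacher functions on $[0,T]$, the points $(1+\rho_k)e_i/2$ of this interval converge weakly to $e_i/2$ while staying at distance $\|e_i\|/2$ from it. So that assumption cannot hold when $e_i\ne0$.

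Condition \eqref{sat} is also a restriction, but it is compatible with non-compact budget sets. It is void for large $r_i$ when $Z_i$ is bounded, for instance under a capacity constraint $Z_i=\{x:0\le x\le b_i\}$ with $b_i\in C_L$. For $Z_i=C_L$ it holds, for example, for the quadratic utilities $\mathcal U_i(x)=\langle a_i,x\rangle-\frac12\|x\|^2$ with $a_i\in L$ and $r_i>\|a_i\|$.
\end{remark}

\end{document}
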